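# Matrix Completion via Discontinuous Thresholding: Global Convergence and Sample Complexity of the Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal gradient descent (PGD) with a nonconvex penalty is a standard method for matrix completion. Its existing analyses either stop at stationary points and local minimizers, or need a sample size at least quadratic in the rank. This work studies when PGD converges to the true matrix, starting from zero and using the same observations in every iteration. Consider an $n\times n$ matrix of rank $r$, coherence $\mu$ and condition number $\kappa$. First, hard thresholding at a fixed level and singular value projection (SVP) converge linearly from $O(\kappa^2\mu rn\log n)$ entries, at every rank. Second, a randomized geometric decrease of the threshold removes the factor $\kappa^2$. The hard and Schatten-$q$ penalties then recover the matrix from $O(\mu rn\log n+\mu^2r^5\log^4(n\kappa))$ entries, which is the optimal order when the first term dominates. Third, the factor $\kappa^2$ is necessary for SVP: in the sparse regime, it can diverge exponentially with $c\kappa^2\mu rn$ entries. Hence the convergence conjecture of Jain, Meka and Dhillon fails unless the condition number is restricted.

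## I. Introduction

Matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{m\times n}$, $m\le n$, given its entries on a set $\Omega$. Throughout, each entry belongs to $\Omega$ independently with probability $p$. Let $M=U\Sigma V^T$ be a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and put $\kappa=\sigma_1/\sigma_r$. We assume only the standard incoherence condition
$$\max_i\|U^Te_i\|_2^2\le \frac{\mu r}{m},\qquad \max_j\|V^Te_j\|_2^2\le \frac{\mu r}{n}.$$
In this section, sample sizes are quoted for $m=n$.

No method can recover all such matrices from fewer than order $\mu rn\log n$ entries [3]. After a long line of work [2]–[5], nuclear norm minimization was recently shown to attain this order [6], [7]. To avoid the bias of the nuclear norm, it is common to solve instead
$$\min_X\ \tfrac12\|\mathcal P_\Omega(X-M)\|_F^2+\lambda\sum_iR(\sigma_i(X)) \tag{1}$$
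with a concave penalty $R$, such as the rank or the Schatten-$q$ penalty [8]. PGD for (1) alternates a gradient step with a thresholding of the singular values. For these penalties the thresholding is discontinuous.

Wen, Ying, Liu and Truong [1] studied this algorithm. They showed that the rank of the iterates stabilizes, and gave conditions for convergence to a restricted local minimizer at an eventually linear rate. Such results do not say whether the limit is $M$, or how many entries are needed.

Recovery guarantees are known for the rank-constrained version, SVP. Jain, Meka and Dhillon [9] conjectured that, for fixed $\mu$ and $r$, SVP with step size close to $1/p$ converges to $M$ from $O(n\log n)$ entries. Ding and Chen [5] proved convergence with a polynomial dependence on $\kappa$. The best bound we know of is $O(\kappa^4\mu^2r^2n\log n)$; see [10] and [12, Table 1]. Stagewise schemes reduce the dependence on $\kappa$ by using fresh samples [11]. Cai, Lu and You [12] reached a linear dependence on $r$ for Riemannian methods with an initialization based on sample splitting. See also [13] on nonconvex recovery.

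For PGD itself there are two obstacles. The iterates depend on the observations that they reuse, and the usual uniform bounds for this dependence lose a factor $\mu r$. Moreover, a singular value near the threshold may be kept in one run and removed in a slightly perturbed run, which breaks leave-one-out comparisons.

### A. Contribution

For zero initialization, step size $1/p$ and no sample splitting, we prove the following.

1. SVP and fixed-level hard thresholding converge linearly to $M$ from $O(\kappa^2\mu rn\log n)$ entries. For bounded $\kappa$ this is the optimal order at every rank.
2. With continuation, the factor $\kappa^2$ disappears. The analysis covers every concave penalty and needs no spectral gap. The sample size has the optimal order when $\mu r^4$ is below $n$ by a polylogarithmic factor in $n\kappa$.
3. SVP can diverge when $p\le c\min\{\kappa^2\mu r/n,\ n^{-1/3}\}$. In this range the first result is sharp up to its logarithm.

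**Table I. Sufficient numbers of entries for nonconvex methods.**

| Method | Order of the sample size | Sample splitting |
|---|---|---|
| SVP [5] | $\kappa^6\mu^4r^6n\log n$ | no |
| SVP [10] | $\kappa^4\mu^2r^2n\log n$ | no |
| Riemannian gradient descent [12] | $\mu rn\log n\log(n\kappa)$ | yes |
| SVP, Theorem 1 | $\kappa^2\mu rn\log n$ | no |
| Hard or Schatten-$q$ PGD, Corollary 1 | $\mu rn\log n+\mu^2r^5\log^4(n\kappa)$ | no |

The proofs rest on two estimates. One is a moment bound for arbitrary nested products of the sampling operator with low-rank matrices. The other says that, on average over the threshold, discontinuous thresholding is Lipschitz in the nuclear norm up to a logarithm.

Several ingredients have earlier sources. The trace method for iterated sampling operators is from [3], and tree expansions of iterative algorithms appear in [15]. Bounding a graph sum by a product of operators follows [16]. Averaging over the threshold is a form of spectral averaging [17]. Continuation is a standard device [14].

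*Outline:* Section II describes the algorithms. Section III states the convergence results. Section IV gives the divergent example, and Section V concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\odot$ is the entrywise product. $C$ and $c$ are positive absolute constants that may change between occurrences. We write $\alpha=\mu r/m$, so $\alpha\ge r/n$. Every theorem assumes $n\ge2$ and $1\ge p\ge C\alpha\log n$. We may therefore take $n$ large, $\alpha\le1$ and $p\ge1/n$.

## II. Thresholding Operators and the Proximal Gradient Algorithm

### A. Thresholding Functions of Concave Penalties

Let $R\not\equiv0$ be concave and nondecreasing on $[0,\infty)$, with $R(0)=0$. For $u\ge0$, let
$$h(u)\in\arg\min_{x\ge0}\{R(x)+\tfrac12(x-u)^2\}.$$
Then $h$ is nondecreasing and vanishes up to a positive threshold, which we normalize to one by rescaling $R$. Where $h(u)>0$, optimality gives $u-h(u)=R'(h(u))$, and this is nonincreasing in $u$. We use only the following consequence.

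*Assumption 1:* The function $h$ is odd, $h(u)=0$ for $0\le u<1$, and $h(u)=u-g(u)$ for $u\ge1$. Here $g$ is nonincreasing with values in $[0,1]$.

Hard thresholding corresponds to $g=0$. Let $\mathcal S_\tau$ apply $\sigma\mapsto\tau h(\sigma/\tau)$ to the singular values of a matrix. Let $\mathcal H_r$ keep its $r$ largest singular values.

### B. Two Forms of the PGD Algorithm

Both forms start from $X^0=0$. The SVP iteration is
$$X^{t+1}=\mathcal H_r\big(X^t+p^{-1}\mathcal P_\Omega(M-X^t)\big). \tag{2}$$

For continuation, fix a number $b_0\ge\sigma_1$ and put $b_t=2^{-t}b_0$. Draw $\xi_0,\xi_1,\dots$ independently and uniformly from $[1,2]$, and iterate
$$X^{t+1}=\mathcal S_{\tau_t}\big(X^t+p^{-1}\mathcal P_\Omega(M-X^t)\big),\qquad \tau_t=\xi_tb_t. \tag{3}$$
This is a PGD step for the penalty $p\tau_t^2R(\cdot/\tau_t)$. For the rank and Schatten-$q$ penalties, it just decreases $\lambda$ in (1). The iteration needs no knowledge of $r$ or $\kappa$.

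### C. Symmetric Form of the Error

Write $X^\sharp=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ and $Z=\operatorname{diag}(U,V)$. Then $Z^TZ=I_{2r}$, the rows $z_i^T$ of $Z$ satisfy $\|z_i\|_2^2\le\alpha$, and $M^\sharp=Z\Lambda Z^T$ with $\Lambda$ symmetric and invertible.

Let $\Theta=(p^{-1}\mathbf 1_{(i,j)\in\Omega}-1)_{i,j}^{\,\sharp}$, and define
$$E_t=(M-X^t)^\sharp/b_t,\qquad W_t=\Theta\odot E_t,\qquad \Lambda_t=\Lambda/b_t .$$
After dilation and division by $b_t$, the matrix that is thresholded in (2) or (3) is $Z\Lambda_tZ^T+W_t$. The task is to keep $\|W_t\|$ small.

From now on $\Omega$ also denotes the symmetrized observation pattern, and $\Omega_i$ is the set of neighbors of the index $i$. For a matrix $Y$ with $m+n$ rows, put
$$\|Y\|_\Omega^2=\|Y\|^2+p^{-1}\max_i\|Y_{\Omega_i}\|^2,$$
where $Y_{\Omega_i}$ consists of the rows in $\Omega_i$.

## III. Convergence Analysis

We first introduce the expressions that arise when the iteration is expanded in powers of $\Theta$.

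*Definition 1. [Terms and chains]:* A *core* is a matrix $ZQZ^T$, and the $2r\times2r$ matrix $Q$ is its *slot*. A slot is either *fixed*, meaning deterministic with $\|Q\|\le1$, or *free*, meaning that it ranges over $\|Q\|_F\le(2r)^{-1/2}$.

Terms are defined recursively. A *term* is a finite product in which at least one factor is a core, and every other factor is $\Theta\odot G$ for a term $G$. A *chain* is a nonempty product of factors $\Theta\odot G$. The *degree* of a term or chain is the total number of occurrences of $\Theta$.

*Definition 2. [Diagrams]:* A *diagram* consists of

- a cycle of solid edges, each carrying a deterministic $2r\times 2r$ matrix $Q_e$;
- at most one further vertex, whose label is prescribed;
- $D\ge1$ dashed edges between these vertices.

Its value is the sum, over all labelings of the cycle vertices by $1,\dots,m+n$, of
$$\prod_{e=(x,y)\text{ solid}}z_x^TQ_ez_y\prod_{(x,y)\text{ dashed}}\Theta_{xy}.$$

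Put $\varepsilon_D=24\sqrt{D\alpha/p}$ and $L=\lceil40\log n\rceil$.

*Lemma 1. [Moment bound]:* Let $\nu$ be the cycle rank of the dashed graph, so that $\nu=0$ for a forest. If $D\alpha\le p$, then for any solid edge $e_0$,
$$|\mathbb E(\text{value})|\le\alpha^{-\nu}\,\varepsilon_D^D\,\|Q_{e_0}\|_*\prod_{e\ne e_0}\|Q_e\|.$$

*Proof:* See Appendix A.

*Lemma 2. [Bounds for chains]:* Suppose $p\ge CL\alpha$. Let $P$ be a chain of degree $D\le L$ and let $K=Z^TPZ$. Suprema below are over the free slots, and $\mathbb EK$ is computed with the slot values held fixed.

(i) For even $k\in[L/D,4L/D]$,
$$\big(\mathbb E\sup(\|P\|+\|PZ\|_\Omega)^k\big)^{1/k}\le(CL\alpha/p)^{D/2}.$$

(ii) $\mathbb E\sup\|K-\mathbb EK\|_*\le2r\sqrt\alpha\,\varepsilon_{2D}^D$.

(iii) If $Q$ is the value of any one slot, then $\|\mathbb EK\|_*\le\varepsilon_D^D\|Q\|_*$. If $D=1$, then $\mathbb EK=0$.

*Proof:* See Appendix B.

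*Definition 3. [Admissible series]:* A *word* of degree $k$ is a product of $k$ copies of a matrix variable $W$ and at least one core. Let $f(W)$ be a linear combination of words, with deterministic coefficients and finitely many words of each degree. For $B\ge1$, it is *$B$-admissible* if the absolute coefficients sum to at most $20$ in degree zero, and to at most $20B^{k-1}$ in each degree $k\ge1$. We consider only slot values for which $f$ maps symmetric matrices to symmetric matrices.

Let $E_0$ be a symmetric core with a fixed slot, and let $f_0,f_1,\dots$ be admissible. Formal substitution in $W_t=\Theta\odot E_t$ and $E_{t+1}=f_t(W_t)$ expresses each power $W_t^a$, $a\ge1$, as a combination of chains. Write $P_{t,a,D}$ for its part of degree $D$. This part vanishes when $D<a$.

*Lemma 3. [Reuse of the observations]:* Let the $f_t$ be $B$-admissible, with no words of degree zero for $t\ge T$, where $T\le n$. Suppose $p\ge CB^2\alpha\log n$.

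(i) The absolute coefficients in $P_{t,a,D}$ sum to at most $(2B)^{-a}(80B)^D$.

(ii) There are decreasing events $\mathcal G_t$ with $\mathbb P(\bigcap_t\mathcal G_t)\ge1-n^{-30}$. The event $\mathcal G_t$ depends only on $\Omega$, on $E_0$, and on the coefficients and fixed slots of $f_0,\dots,f_{t-1}$. On $\mathcal G_t$, the following holds for all values of the free slots. If symmetric matrices $E_1,\dots,E_t$ satisfy
$$\|E_{s+1}-f_s(W_s)\|\le n^{-30}\quad(s<t),\qquad\text{where } W_s=\Theta\odot E_s,$$
then
$$\|W_t\|\le\frac1{8B},\qquad \sum_{a\ge1}\Big\|W_t^a-\sum_{D\le L}P_{t,a,D}\Big\|\le n^{-20}. \tag{4}$$

*Proof:* See Appendix C.

### A. Convergence for a Fixed Rank or Threshold

*Theorem 1. [Linear dependence on the rank]:* If $p\ge C\kappa^2\alpha\log n$, then with probability at least $1-n^{-30}$ the iterates (2) satisfy
$$\|X^t-M\|\le2^{-t}\sigma_r\qquad\text{for all }t\ge1.$$
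On the same event, hard thresholding at any fixed level $\tau\in[\sigma_r/8,7\sigma_r/8]$ produces the same iterates.

The proof is in Appendix D. It uses the gap below $\sigma_r$ to expand $\mathcal H_r$ as an admissible series.

### B. Convergence with Continuation

Under continuation the threshold passes through the spectrum, and no gap is available. We will write the thresholded matrix as a series whose coefficients depend on the data, and show that these coefficients stay close to deterministic ones.

Call $(Z,W)$ a *system* if $Z$ has $2r$ orthonormal columns, $W$ is symmetric, and $\|W\|\le1/32$. The number of rows may be arbitrary. Fix a symmetric invertible $\Lambda$, and let $(y_k,\psi_k)$ be the eigenpairs of $Y=Z\Lambda Z^T+W$. For $\xi\in[1,2]$, put $h_\xi(y)=\xi h(y/\xi)$ and define the *coefficients*
$$Q_l=\sum_{k:\,|y_k|\ge\xi}\frac{h_\xi(y_k)}{y_k^{l+2}}\,c_kc_k^T-\mathbf 1_{l=0}\Lambda,\qquad c_k=\Lambda Z^T\psi_k,\qquad l\ge0.$$

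*Lemma 4. [Averaging over the threshold]:* Under Assumption 1, $\|Q_l\|\le3$ for all $l$, and
$$h_\xi(Y)-Z\Lambda Z^T=\sum_{a,b\ge0}W^aZQ_{a+b}Z^TW^b. \tag{5}$$
Let $(Z',W')$ be a second system, with coefficients $Q_l'$ for the same $\Lambda$ and $\xi$. Put
$$\delta=\sum_{a\ge1}\|Z^TW^aZ-Z'^TW'^aZ'\|_* .$$
Then, for every $l\ge 0$,
$$\int_1^2\|Q_l-Q_l'\|_*\,d\xi\le C(\delta+n^{-10})\log n. \tag{6}$$

*Proof:* See Appendix E.

Thus thresholding amplifies a perturbation by $O(\log n)$ on average. By Lemma 2(iii), the expected effect of a perturbation on the next step carries a factor $O(\alpha/p)$ in the same norm. The product of these factors is small when $p\ge C\alpha\log n$.

*Theorem 2. [Convergence for every concave penalty]:* Under Assumption 1, let $p\ge C\alpha\log n$ and let $T\ge1$ be an integer. With probability at least
$$1-n^{-30}-\frac{CT\,r^{3/2}\alpha\log n}{\sqrt p}, \tag{7}$$
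the iterates (3) satisfy $\|X^{t+1}-M\|\le2\tau_t$ for all $t<T$.

Suppose also that some $u_*\ge1$ satisfies $g(u_*)\le n^{-31}$ and $4u_*b_T\le\sigma_r$. Then, with probability at least (7), the same error bound holds for all $t\ge0$.

The proof is in Appendix F.

*Corollary 1. [Exact recovery for the hard and $\ell_q$ penalties]:* Fix $q\in[0,1)$, where $q=0$ means hard thresholding. Let $m=n$, $\sigma_1\le b_0\le n\sigma_1$ and $\epsilon\in(0,1)$. If
$$pn^2\ge C\mu rn\log n+C_q\,\epsilon^{-2}\mu^2r^5\log^2n\,\log^2(n\kappa),$$
then with probability at least $1-\epsilon-n^{-30}$, we have $\|X^t-M\|\le 8b_02^{-t}$ for all $t$.

*Proof:* For hard thresholding take $u_*=1$. For $q>0$, $g(u)$ is proportional to $h(u)^{q-1}$. Comparing with $u=2$ gives $g(u)\le((u-1)/2)^{q-1}$ for $u\ge2$, so we may take $u_*=1+2n^{31/(1-q)}$. In both cases Theorem 2 applies with $T\le C_q\log(n\kappa)$. ∎

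## IV. An Ill-Conditioned Example

Let $m=n$ and $r\ge2$. Define the unit vectors
$$u=\Big(\sqrt\alpha,\sqrt{\tfrac{1-\alpha}{n-1}},\dots,\sqrt{\tfrac{1-\alpha}{n-1}}\Big)^T,\qquad v=n^{-1/2}(1,\dots,1)^T.$$
Let $k$ be the largest even integer not exceeding $(n-1)/(r-1)$. Choose $r-1$ disjoint subsets of $\{2,\dots,n\}$ of size $k$. Let $a_l$ be supported on the $l$-th subset, with entries $\pm k^{-1/2}$, half of each sign. Put
$$M=\kappa uv^T+\sum_{l=1}^{r-1}a_la_l^T. \tag{8}$$

*Theorem 3. [Divergence without continuation]:* Suppose $\mu\ge C$ and
$$C\alpha\log n\le p\le c\min\{\kappa^2\alpha,\ n^{-1/3}\}.$$
Then (8) has rank $r$, coherence $\mu$ and condition number $\kappa$. With probability at least $1-n^{-9}$, SVP started from zero with any step size $\gamma\in[1/(2p),1/p]$ satisfies
$$\|X^t\|_F\ge2^{t-1}\|X^1\|_F>0\qquad\text{for all }t\ge1.$$

The proof is in Appendix G.

For example, take $r=2$, a large constant $\mu$, and $\kappa=n^{1/3}$. Then SVP diverges at every sample size between $Cn\log n$ and $cn^{5/3}$. This disproves the conjecture of [9] if its constants depend only on $\mu$ and $r$. By Corollary 1, hard thresholding with continuation recovers the same matrix from $O(n\log n)$ entries.

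## V. Conclusion

PGD with discontinuous thresholding recovers an incoherent matrix from zero initialization while reusing its observations. At a fixed rank, the sample size is of order $\kappa^2\mu rn$ up to one logarithm in the sparse regime. With continuation, the optimal order $\mu rn\log n$ suffices whenever it dominates the additive term in Corollary 1.

We do not know whether that term can be removed. It restricts the optimality of the continuation result to ranks up to about $(n/\mu)^{1/4}$. Our results concern noiseless observations and step sizes of order $1/p$. They do not cover the step sizes below one that are studied in [1].

## Appendix A: Proof of Lemma 1

Let $\chi_s$ be the $s$-th cumulant of $\delta/p-1$, where $\delta$ is Bernoulli$(p)$. Then $\chi_1=0$. Since $|\log(1+p(e^\zeta-1))|\le p$ for $|\zeta|\le1/3$, Cauchy's estimate gives $|\chi_s|\le s!\,3^sp^{1-s}$.

By the moment–cumulant formula, the expected product over dashed edges is a sum over partitions $\pi$ of these edges without singletons. A block of size $s$ contributes $\chi_s$ if all its edges represent the same entry of $M$, and zero otherwise.

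Fix a partition $\pi$ with $b$ blocks. For each dashed edge, also fix which endpoint is the row index; there are at most $2^D$ choices. Each block now identifies its row endpoints with each other, and its column endpoints with each other. The resulting classes of vertices have labels that range independently over certain subsets of $\{1,\dots,m+n\}$.

*Counting identifications.* Suppose the dashed graph has $v$ vertices and $k$ components before identification, and $v'$ vertices and $k'\le k$ components afterwards. Isolated vertices count as components. We have $v=D+k-\nu$. The quotient has at most $b$ distinct edges, so $v'\le b+k'$. Therefore
$$v-v'\ge D-b-\nu+(k-k'). \tag{9}$$

*Summing over labels.* We claim that the remaining sum has absolute value at most
$$\alpha^{v-v'}\|Q_{e_0}\|_*\prod_{e\ne e_0}\|Q_e\|. \tag{10}$$
By the singular value decomposition, it suffices to treat a rank-one $Q_{e_0}$. This cuts the cycle into a path between two vectors in $\mathbb R^{2r}$. Along the path, each edge applies its matrix, and a vertex with label $i$ applies $z_iz_i^T$.

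Consider a class with label set $I$ that is visited $s$ times. If $s=1$, summing its label applies $\sum_{i\in I}z_iz_i^T$, which has norm at most one. If $s\ge2$, we store its label in an additional tensor factor $\mathbb R^I$:

- The first visit applies $J:x\mapsto\sum_{i\in I}(z_iz_i^Tx)\otimes e_i$, and $\|J\|\le\sqrt\alpha$.
- Each intermediate visit applies $\sum_{i\in I}z_iz_i^T\otimes e_ie_i^T$, which has norm at most $\alpha$.
- The last visit applies $J^T$.

These maps act as the identity on the labels stored for other classes. The class therefore contributes at most $\alpha^{s-1}$ to the product of norms. The class of the prescribed vertex, if visited $s$ times, has $s+1$ members and contributes at most $\alpha^s$. Multiplying over all classes proves (10).

*Summing over partitions.* The sum of $\prod_{S\in\pi}|S|!$ over all partitions with $b$ blocks is $\frac{D!}{b!}\binom{D-1}{b-1}\le2^DD^{D-b}$. By (9) and (10), the total, apart from the norms of the $Q_e$, is at most
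$$\alpha^{-\nu}12^D\sum_{1\le b\le D/2}(D\alpha/p)^{D-b}\le\alpha^{-\nu}\varepsilon_D^D. \qquad∎$$

*Remark 1:* Suppose that the sum is restricted to partitions in which some block meets two different dashed components. Then $k-k'\ge1$ in (9), and the bound gains a factor $\alpha$.

## Appendix B: Proof of Lemma 2

An entry of a term is a sum over labelings of a solid path whose edges are its cores. Each operation $G\mapsto\Theta\odot G$ adds a dashed edge between the endpoints of the path of $G$.

We claim that the dashed graph of a term is a forest, and that the two endpoints lie in different components. This follows by induction. If it holds for $G$, the edge added by $\Theta\odot G$ creates no cycle. A product glues forests at single vertices, and a core factor separates its two endpoints.

In particular, the dashed graph of a chain is a forest. Taking the trace of a term gives $\nu=0$, and taking the trace of a chain gives $\nu\le1$.

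*Fixed slots.* We have $k(2D+1)\le12L$, and we may assume $\varepsilon_{12L}\le1$. Lemma 1 and $r/\alpha\le n$ give
$$\mathbb E\|P\|^k\le\mathbb E\operatorname{tr}(PP^T)^{k/2}\le2n\,\varepsilon_{12L}^{kD}.$$

Let $S_i=Z^TP^T\operatorname{diag}(\Theta e_i)PZ$. Since $p^{-1}\mathbf 1_{j\in\Omega_i}\le1+\Theta_{ij}$,
$$\|PZ\|_\Omega^2\le2\|P\|^2+\max_i\|S_i\|.$$
The diagram of $\operatorname{tr}S_i^k$ has a prescribed vertex $i$ with $k$ dashed neighbors. These neighbors are separated from each other by cores $ZZ^T$, so the dashed graph is still a forest. Hence
$$\mathbb E\max_i\|S_i\|^k\le4n^2\,\varepsilon_{12L}^{k(2D+1)}.$$
As $(4n^2)^{1/k}\le2^D$, part (i) follows.

For (ii), write
$$\mathbb E\|K-\mathbb EK\|_F^2=\mathbb E\operatorname{tr}KK^T-\operatorname{tr}(\mathbb EK)(\mathbb EK)^T.$$
Only partitions with a block meeting both copies of $K$ survive the subtraction. By Remark 1, the difference is at most $2r\alpha\,\varepsilon_{2D}^{2D}$. Now use $\|\cdot\|_*\le\sqrt{2r}\|\cdot\|_F$.

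For (iii), apply Lemma 1 to $\operatorname{tr}(AK)$ with $\|A\|\le1$, taking $e_0$ to be the chosen slot. This also covers any given values of the free slots, since these have norm at most one. A chain of degree one is linear in $\Theta$ and has mean zero.

*Free slots.* Let $F(\Delta_1,\dots,\Delta_j)$ be a multilinear matrix function. Let $O_1,\dots,O_j$ be independent Haar orthogonal matrices of order $2r$. Their entries are uncorrelated with variance $1/(2r)$. Expanding in the standard basis and applying Cauchy–Schwarz gives, for every vector $x$,
$$\|F(\Delta)x\|_2^2\le\mathbb E_O\|F(O)x\|_2^2\qquad\text{whenever all }\|\Delta_i\|_F\le(2r)^{-1/2}.$$
Thus $\sup\|F\|^2\le\mathbb E_O\|F(O)\|^2$, and the same holds for the Frobenius norm.

Treat each occurrence of a free slot as a separate variable. Apply this inequality to $P$, to $PZ$, to each $(PZ)_{\Omega_i}$, and to $K-\mathbb EK$. Since $\|O_i\|=1$, Jensen's inequality reduces (i) and (ii) to the case of fixed slots. ∎

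## Appendix C: Proof of Lemma 3

*Step 1: Coefficients.* Let $e_t$ be the sum of the absolute coefficients in the formal expansion of $E_t$, with degree $D$ weighted by $(80B)^{-D}$. Then $e_0=1$. If $e_t\le40$, the corresponding sum for $W_t$ is at most $1/(2B)$, and
$$e_{t+1}\le20+20\sum_{k\ge1}B^{k-1}(2B)^{-k}\le40.$$
This proves (i).

*Step 2: The events.* Let $\omega\le1/16$ be a small absolute constant, chosen in Step 4.

Let $\mathcal P_{\rm tan}$ be the orthogonal projection onto the matrices $UA^T+A'V^T$. By [2, Theorem 4.1], the condition $p\ge C\alpha\log n$ implies
$$\|\mathcal P_{\rm tan}(p^{-1}\mathcal P_\Omega-\mathcal I)\mathcal P_{\rm tan}\|\le\omega$$
with probability at least $1-n^{-31}$. On this event,
$$\|Z\|_\Omega\le2,\qquad \|(\Theta\odot X)Z\|_F\le\omega\|X\|_F\quad\text{for all }X=AZ^T+ZA'^T. \tag{11}$$

Let $\mathcal G_t$ be the event that (11) holds and that
$$\sup\big(\|P_{s,a,D}\|+\|P_{s,a,D}Z\|_\Omega\big)\le(2B)^{-a}\omega^D\qquad(s\le t,\ 1\le a\le D\le L). \tag{12}$$
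By part (i), Lemma 2(i), and the inequalities of Minkowski and Markov, each condition in (12) fails with probability at most
$$\big(CB\sqrt{L\alpha/p}/\omega\big)^{kD}\le e^{-L}.$$
For $s>T+L$, all these matrices vanish, because each step after time $T$ raises the minimum degree. A union bound gives the required probability.

*Step 3: The truncated recursion.* Work on $\mathcal G_t$, fix the free slots, and let $s\le t$. Let $\hat E_s$ be the part of degree less than $L$ in the formal expansion of $E_s$. Put
$$\hat W_s=\Theta\odot\hat E_s=\sum_{D\le L}P_{s,1,D}.$$
By (12), $\|\hat W_s\|\le\omega/B$.

The polynomial $\hat W_s(\zeta)=\sum_{D\le L}\zeta^DP_{s,1,D}$ has norm at most $1/(2B)$ on the disk $|\zeta|\le1/(2\omega)$. On that disk, $f_s(\hat W_s(\zeta))$ has norm at most $40$. Its Taylor coefficients of order less than $L$ sum to $\hat E_{s+1}$. Cauchy's estimate gives
$$\|f_s(\hat W_s)-\hat E_{s+1}\|\le40\sum_{D\ge L}(2\omega)^D\le n^{-30}. \tag{13}$$

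In the same way, the part of degree $D$ of $\hat W_s^a$ has norm at most $(2B)^{-a}(2\omega)^D$. For $D\le L$ this part equals $P_{s,a,D}$, and (12) applies. For $D>L$ we use $\|\cdot\|_\Omega\le\sqrt{2n}\|\cdot\|\le2^D\|\cdot\|$. Summing over $D\ge a$, we obtain
$$\|Y_a\|_\Omega\le2\vartheta^a\quad(a\ge0),\qquad\text{where }Y_a=\hat W_s^aZ,\quad\vartheta=2\omega/B. \tag{14}$$

*Step 4: Stability.* For square matrices, put $[X]^2=\|X\|_F^2+p^{-1}\|\mathcal P_\Omega X\|_F^2$. Summing row by row gives $[AY^T]\le\|A\|_F\|Y\|_\Omega$. Also $|\langle\Theta\odot X,X'\rangle|\le[X][X']$. By duality,
$$\|(\Theta\odot X)Y\|_F\le[X]\,\|Y\|_\Omega. \tag{15}$$

Let $x_s=[E_s-\hat E_s]$ and $y_s=\|(W_s-\hat W_s)Z\|_F$. Then $x_0=y_0=0$ and $y_s\le2x_s$. Suppose that $x_s\le n^{-25}$. Then $\|W_s-\hat W_s\|\le n^{-24}$. Since the hypothesis on $p$ forces $B^2\le n$, it follows that $\|W_s\|\le\vartheta$.

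Put $\Gamma_a=W_s^aZ-Y_a$. We have $\Gamma_a=W_s\Gamma_{a-1}+(W_s-\hat W_s)Y_{a-1}$. So (14) and (15) give
$$\|\Gamma_a\|_F\le2a\vartheta^{a-1}x_s.$$

A word of degree $k$ evaluated at $\hat W_s$ has the form $Y_aKY_b^T$. Here $K$ is a product of slots and matrices $Z^T\hat W_s^jZ$, of total degree $d=k-a-b$. Let $K'$ be the same product evaluated at $W_s$. Then $\|K'\|\le\vartheta^d$ and $\|K'-K\|_F\le2d\vartheta^{d-1}x_s$. Replacing $\hat W_s$ by $W_s$ changes the word by
$$\Gamma_aK'Y_b^T+Y_aK'\Gamma_b^T+Y_a(K'-K)Y_b^T+\Gamma_aK'\Gamma_b^T.$$
The $[\cdot]$-norm of this change is at most $Ck^2\vartheta^{k-1}x_s$. For the first three terms this follows from (14). For the last, use $[\cdot]\le\sqrt{2n}\|\cdot\|_F$ and $x_s\le n^{-25}$. Hence all words of degree at least two together contribute at most $C\omega x_s$.

The change in the words of degree one has the form required in (11). Its Frobenius norm is at most $20y_s$, and its $[\cdot]$-norm is at most $40y_s$. Using (11), (13) and (15), we conclude that for $s<t$,
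$$x_{s+1}\le40y_s+C\omega x_s+n^{-28},\qquad y_{s+1}\le C\omega x_s+2n^{-28}.$$
For sufficiently small $\omega$, this gives
$$x_{s+1}+80y_{s+1}\le\tfrac12(x_s+80y_s)+n^{-27}.$$
By induction, $x_s\le n^{-25}$ for all $s\le t$. Thus $\|W_t\|\le\vartheta\le1/(8B)$.

Finally, $\|W_t^a-\hat W_t^a\|\le a\vartheta^{a-1}n^{-24}$. Together with the bound in Step 3 for degrees above $L$, this proves (4). ∎

## Appendix D: Proof of Theorem 1

We use the resolvent expansion of a spectral projection [18]. Let $M_t=Z\Lambda_tZ^T$ and $\sigma=\sigma_r/b_t$, and suppose $\|W_t\|\le\sigma/8$. Rank truncation removes exactly the eigenvalues of $M_t+W_t$ inside the circle $|\zeta|=\sigma/2$. Therefore
$$E_{t+1}=2\Big(\frac1{2\pi i}\oint_{|\zeta|=\sigma/2}\zeta(\zeta-M_t-W_t)^{-1}d\zeta-W_t\Big). \tag{16}$$

Expand the resolvent in powers of $W_t$, and substitute
$$(\zeta-M_t)^{-1}=\zeta^{-1}\Big(I-\sum_{l\ge0}(\zeta/\sigma)^l\,Z(\sigma\Lambda_t^{-1})^lZ^T\Big).$$
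All slots here have norm at most one. On the contour, the absolute coefficients sum to $6/\sigma$.

The products containing no core integrate to $W_t$, which cancels in (16). The part of degree zero integrates to zero. In degree $k\ge1$, the absolute coefficients in (16) sum to at most
$$2(\sigma/2)^2(6/\sigma)^{k+1}=18(6/\sigma)^{k-1}. \tag{17}$$

Take $b_0=\sigma_1$. Then (16) is $6\kappa$-admissible for every $t$ and has no words of degree zero. Lemma 3, with $T=0$, shows inductively that $\|W_t\|\le1/(48\kappa)\le\sigma/8$ for all $t$. Consequently
$$\|X^{t+1}-M\|\le2b_t\|W_t\|\le2^{-t}\sigma_r/24.$$
Each matrix being thresholded is within $\sigma_r/48$ of $M$. Weyl's inequality gives the statement about a fixed threshold. ∎

## Appendix E: Proof of Lemma 4

*The series.* The eigenvalue equation reads $(y_k-W)\psi_k=Zc_k$. For $|y_k|\ge1$ it gives $\psi_k=\sum_{a\ge0}y_k^{-a-1}W^aZc_k$, which proves (5).

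It also gives $c_k/y_k=Z^T(I-W/y_k)\psi_k$. By Bessel's inequality,
$$\sum_{|y_k|\ge1}y_k^{-2}c_kc_k^T\preceq2I.$$
Since $|h_\xi(y)|\le|y|$, we get $\|Q_l\|\le2$ for $l\ge1$. Since $\|h_\xi(Y)-Y\|\le2$, identity (5) then gives $\|Q_0\|\le3$.

*A resolvent identity.* Define
$$\Phi(\zeta)=\Lambda+\sum_k\frac{c_kc_k^T}{\zeta-y_k}.$$
For nonreal $\zeta$, the Woodbury identity gives $\Phi=(\Lambda^{-1}-Z^T(\zeta-W)^{-1}Z)^{-1}$. Writing $Z\Lambda Z^T=(\zeta-W)-(\zeta-Y)$ gives also
$$\frac{\Phi}{\zeta^2}=Z^T\Big(I-\frac W\zeta\Big)(\zeta-Y)^{-1}\Big(I-\frac W\zeta\Big)Z-\frac1\zeta Z^T\Big(I-\frac W\zeta\Big)Z. \tag{18}$$

Primes refer to the second system. Let $N_a=Z^TW^aZ-Z'^TW'^aZ'$. For $|\zeta|\ge1$, the Woodbury formula implies
$$\frac{\Phi-\Phi'}{\zeta^2}=\frac{\Phi}{\zeta^2}\Big(\sum_{a\ge1}\zeta^{1-a}N_a\Big)\frac{\Phi'}{\zeta^2}. \tag{19}$$
Let $J(\zeta)$ be the nuclear norm of (19). By (18),
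$$J(\zeta)\le C\delta/|\zeta|^2\qquad\text{if }|\zeta|\ge1\text{ and }|\operatorname{Im}\zeta|\ge|\operatorname{Re}\zeta|. \tag{20}$$

*Averaging near the real axis.* Let $u\ge1$ and $0<|v|\le2u$, and write $\zeta=x+iv$. For any vector $w$,
$$\int_{\mathbb R}\|(\zeta-Y)^{-1}w\|_2^2\,dx=\pi\|w\|_2^2/|v|.$$
Apply this with $w=Ze$ and $w=WZe$, where $e$ is a real unit vector. By (18),
$$\int_u^{2u}\|\zeta^{-2}\Phi e\|_2^2\,dx\le C/|v|.$$
Decompose each $N_a$ into its eigenvectors in (19). As $\Phi$ and $\Phi'$ are symmetric, Cauchy–Schwarz gives
$$\int_u^{2u}J(x+iv)\,dx\le C\delta/|v|. \tag{21}$$

We also need a bound that is integrable at $v=0$. By (18),
$$\|\zeta^{-2}\Phi\|_*\le\sum_k\frac{w_k}{|\zeta-y_k|}+\frac{Cr}{|\zeta|},\qquad w_k=2\|Z^T\psi_k\|_2^2+2\|Z^TW\psi_k\|_2^2.$$
Here $\sum_kw_k\le Cr$, and the same bound holds for $\Phi'$. So the integral in (21) is also at most $Cr\log(4u/|v|)$.

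Use this last bound for $|v|\le un^{-12}$, use (21) for $un^{-12}<|v|\le2u$, and use (20) beyond. With $\delta_*=(\delta+n^{-10})\log n$, we obtain
$$\frac1u\int_u^{2u}\int_{\mathbb R}J(\pm x+iv)\,dv\,dx\le C\delta_*. \tag{22}$$
The argument for the negative sign is the same.

*Sharp cutoffs.* Let $A_\pm(x)$ be the difference between the two systems of $\sum_{\pm y_k>x}y_k^{-2}c_kc_k^T$. Let $A_0(x)$ be the corresponding difference of $\sum_{|y_k|>x}y_k^{-1}c_kc_k^T$.

The matrix $A_\pm(x)$ is the sum of the residues of $(\Phi-\Phi')/\zeta^2$ in the half-plane $\pm\operatorname{Re}\zeta>x$. The matrix $A_0(x)$ is the sum of the residues of $(\Phi-\Phi')/\zeta$ outside the square with corners $\pm x\pm ix$. Both functions are $O(|\zeta|^{-2})$ at infinity. Integrating along the boundaries and using (20) and (22) gives
$$\int_1^2\big(\|A_+(\xi u)\|_*+\|A_-(\xi u)\|_*+\|A_0(\xi)\|_*\big)\,d\xi\le C\delta_*\qquad(u\ge1). \tag{23}$$

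*General thresholding functions.* For $u\ge1$, put $\varphi_0(u)=-g(u)$, and put $\varphi_l(u)=u^{1-l}-g(u)u^{-l}$ for $l\ge1$. Set these functions to zero below $1$. By Assumption 1, each has total variation at most $4$. For almost every $\xi$,
$$Q_l-Q_l'=\mathbf 1_{l=0}A_0(\xi)+\xi^{1-l}\int_{[1,\infty)}\big(A_+(\xi u)-(-1)^lA_-(\xi u)\big)\,d\varphi_l(u).$$
Now (6) follows from (23). ∎

## Appendix F: Proof of Theorem 2

We may assume $T\le n$, since otherwise (7) is negative.

*Step 1: Reference coefficients.* We construct symmetric matrices $\bar Q_{t,l}$ of norm at most $3$ that depend only on $\xi_0,\dots,\xi_t$, and not on $\Omega$. Suppose they have been defined at all times $s<t$. Put
$$f_s(W)=-2\sum_{a,b\ge0}W^aZ\big(\bar Q_{s,a+b}+2^{a+b}\Delta_{s,a+b}\big)Z^TW^b, \tag{24}$$
where the $\Delta_{s,l}$ are symmetric free slots.

Split each summand into one word with a fixed slot and one with a free slot. The absolute coefficients in degree $k$ sum to at most $2(k+1)(3+2^k)$, so $f_s$ is $4$-admissible. Conditionally on the thresholds, Lemma 3 supplies an event $\mathcal G_t$.

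On $\mathcal G_t$, run the recursion (24) from $E_0$ with all $\Delta_{s,l}=0$, and call the resulting matrix $\bar W_t(\Omega)$. It has norm at most $1/32$. Off $\mathcal G_t$, put $\bar W_t(\Omega)=0$.

Now combine all possible observation patterns into one system:
$$W'=\bigoplus_\Omega\bar W_t(\Omega),\qquad Z'=\big(\sqrt{\mathbb P(\Omega)}\,Z\big)_\Omega,$$
where the blocks of $Z'$ are stacked vertically. Then $Z'^TW'^aZ'=\mathbb E_\Omega Z^T\bar W_t^aZ$. Define $\bar Q_{t,l}$ to be the coefficients of this system for $\Lambda_t$ and $\xi_t$.

*Step 2: The actual coefficients.* We define events $\mathcal E_t$ and numbers $d_t$ recursively. Let
$$\mathcal E_t=\mathcal G_t\cap\{d_s\le(2r)^{-1/2}\text{ for all }s<t\}.$$
On $\mathcal E_t$, let $Q_{t,l}$ be the coefficients of the actual system $(Z,W_t)$ for $\Lambda_t$ and $\xi_t$, and put
$$d_t=\sum_{l\ge0}2^{-l}\|Q_{t,l}-\bar Q_{t,l}\|_*.$$
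Off $\mathcal E_t$, put $d_t=0$.

These definitions are legitimate. On $\mathcal E_t$, identity (5) shows that the actual errors up to time $t$ follow (24) with $\Delta_{s,l}=2^{-l}(Q_{s,l}-\bar Q_{s,l})$. These are permitted slot values, because $\|\Delta_{s,l}\|_*\le d_s$. Lemma 3 holds for all such values simultaneously, so it applies although they depend on $\Omega$. Thus $\|W_t\|\le1/32$.

*Step 3: Comparing the two systems.* Let $\delta_t$ be the quantity $\delta$ of Lemma 4 for $(Z,W_t)$ and $(Z',W')$. Put $K_a(\Delta)=\sum_{D\le L}Z^TP_{t,a,D}Z$. Let $\bar K_a(\Delta)$ be its expectation over $\Omega$ with $\Delta$ held fixed.

By (4), on $\mathcal E_t$ the matrices $Z^TW_t^aZ$ and $K_a(\Delta)$ differ by at most $2n^{-19}$ in nuclear norm, summed over $a$. On $\mathcal G_t$, the same holds for $Z^T\bar W_t^aZ$ and $K_a(0)$. By Lemma 2(i), Lemma 3(i) and Cauchy–Schwarz,
$$\mathbb E_\Omega\sum_a\|K_a(0)\|_*\mathbf 1_{\mathcal G_t^c}\le Cn^{-14}.$$
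Therefore, on $\mathcal E_t$,
$$\delta_t\le n^{-10}+\sum_a\sup\|K_a-\bar K_a\|_*+\sum_a\|\bar K_a(\Delta)-\bar K_a(0)\|_*. \tag{25}$$

By Lemma 2(ii) and Lemma 3(i), the first sum has expectation at most
$$2r\sqrt\alpha\sum_{D=1}^L(320\,\varepsilon_{2D})^D\le\frac{Cr\alpha}{\sqrt p}.$$

Only chains of degree $D\ge2$ that contain a free slot contribute to the second sum. If that slot comes from $f_s$, then $D\ge t-s$ and the slot has nuclear norm at most $d_s$. By Lemma 2(iii), the second sum is at most
$$\sum_{D=2}^L(320\,\varepsilon_D)^D\sum_{s=\max(0,t-D)}^{t-1}d_s\le C\frac\alpha p\sum_{s<t}2^{s-t}d_s.$$
Both geometric estimates use that $L\alpha/p$ is at most a small constant.

*Step 4: Averaging.* The event $\mathcal E_t$ and both systems are independent of $\xi_t$. Combining (6) and (25) gives
$$\mathbb Ed_t\le C\log n\Big(\frac{r\alpha}{\sqrt p}+\frac\alpha p\sum_{s<t}2^{s-t}\,\mathbb Ed_s\Big).$$
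The term $n^{-10}$ has been absorbed, since $r\alpha/\sqrt p\ge1/n$. As $p\ge C\alpha\log n$ with a sufficiently large constant, induction yields
$$\mathbb Ed_t\le Cr\alpha\log n/\sqrt p.$$
By Markov's inequality and a union bound over $t<T$, the event $\mathcal E_T$ has probability at least (7). On this event, for $t<T$,
$$\|X^{t+1}-M\|\le\tau_t+b_t\|W_t\|\le2\tau_t. \tag{26}$$

*Step 5: All later iterations.* Assume the additional hypothesis of the theorem. For $t\ge T$, let $f_t$ be the series (16). Since $\sigma_r/b_t\ge4u_*\ge4$, it is $4$-admissible by (17), and it has no words of degree zero.

Suppose $\|W_t\|\le1/32$. Then the matrix being thresholded has $r$ singular values above $u_*\tau_t$, and all others are below $\tau_t$. On this matrix, $\mathcal S_{\tau_t}$ and $\mathcal H_r$ differ by at most $\tau_tg(u_*)$. Hence
$$\|E_{t+1}-f_t(W_t)\|\le4n^{-31}\le n^{-30}.$$
On $\mathcal E_T\cap\bigcap_t\mathcal G_t$, Lemma 3 now gives $\|W_t\|\le1/32$ for all $t$, by induction. This event also has probability at least (7), and on it (26) holds for all $t$. ∎

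## Appendix G: Proof of Theorem 3

The vectors $a_l$ are orthonormal and orthogonal to $u$ and $v$. Also $k\ge n/(2r)$, so $1/k+1/(n-1)\le\alpha$. This gives the stated rank, condition number and coherence.

Write $Y^0=\gamma\mathcal P_\Omega M$ and $\mathcal A=\mathcal I-\gamma\mathcal P_\Omega$. Then $X^{t+1}=\mathcal H_r(\mathcal AX^t+Y^0)$. Put $x_t=\|X^t\|_F$.

*Step 1: Initial growth persists.* We show that $x_2\ge5x_1>0$ implies the theorem. For any matrix $Y$,
$$\langle Y,\mathcal H_rY\rangle=\|\mathcal H_rY\|_F^2,\qquad |\langle Y,X\rangle|\le\|\mathcal H_rY\|_F\|X\|_F\quad\text{if }\operatorname{rank}X\le r.$$
Since $\mathcal A$ is self-adjoint, for $t\ge2$,
$$\begin{aligned}x_{t+1}x_{t-1}&\ge\langle X^{t-1},\mathcal AX^t+Y^0\rangle\\&=x_t^2+\langle Y^0,X^{t-1}-X^t\rangle\ \ge\ x_t^2-x_1(x_{t-1}+x_t).\end{aligned}$$
Therefore
$$\frac{x_{t+1}}{x_t}\ge\frac{x_t}{x_{t-1}}-\frac{x_1}{x_t}-\frac{x_1}{x_{t-1}}.$$
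As long as all earlier ratios are at least $2$, the total decrease is at most $\sum_{t\ge2}(2^{1-t}+2^{2-t})=3$. By induction, every ratio is at least $2$.

*Step 2: The second iterate is large.* By Chernoff's inequality and [19], the following hold together with probability at least $1-n^{-9}$:

- The first row has between $np/2$ and $2np$ observations.
- Within each of the $r-1$ diagonal blocks, each row and column has at most $2kp$ observations.
- The centered observation matrix $(\mathbf 1_{(i,j)\in\Omega}-p)_{i,j}$ has norm at most $C\sqrt{np}$.

Let $y^T$ be the first row of $Y^0$, and let $u'$ be $u$ with its first entry set to zero. Then
$$Y^0=\gamma p\kappa\,u'v^T+e_1y^T+N,\qquad \|N\|\le2+\frac{C\kappa}{\sqrt{np}},\qquad \|y\|_2\ge\frac\kappa3\sqrt{\frac\alpha p}.$$
Both $\kappa^2\alpha/p$ and $n\alpha=\mu r$ are large by hypothesis. Hence $\|N\|\le\|y\|_2/4$. Since $r\ge2$,
$$\|X^1-Y^0\|\le\sigma_3(Y^0)\le\|N\|.$$
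With $\hat y=y/\|y\|_2$, it follows that $e_1^TX^1\hat y\ge\frac34\|y\|_2$.

The matrix $e_1\hat y^T$ is supported on $\Omega$, and $\gamma$ is large. Thus
$$e_1^T(\mathcal AX^1+Y^0)\hat y=(1-\gamma)\,e_1^TX^1\hat y+\|y\|_2\le-\tfrac12\gamma\|y\|_2.$$
So $x_2\ge\|y\|_2/(4p)$. On the other hand, using $1/\alpha\le n$ and $r\le np$,
$$0<x_1\le\kappa+\|y\|_2+\sqrt r\,\|N\|\le C\sqrt{np}\,\|y\|_2.$$
When $np^3$ is sufficiently small, $x_2\ge5x_1$, and Step 1 applies. ∎
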